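# WEAK HOMOTOPY TYPES OF THE WEAKLY EFFICIENT SOLUTION SET OF A VECTOR MAXIMIZATION PROBLEM WITH ONE STRICTLY QUASICONCAVE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** If finitely many continuous semistrictly quasiconcave functions, one of them strictly quasiconcave, are maximized over a compact convex set in $\mathbb R^n$, then the efficient solution set is contractible and the weakly efficient solution set is arcwise connected. We show that the latter set can have the weak homotopy type of any connected, locally finite, finite-dimensional simplicial complex, even for $C^\infty$ concave objectives on a box. In particular, its fundamental group can be any countable group. Simple connectedness already fails for three objectives in three variables. It cannot fail with fewer objectives, with fewer variables, or with real-analytic objectives on a box.

*Mathematics Subject Classification.* 90C29, 90C25, 55P15.

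*Key words and phrases.* Vector optimization, strictly quasiconcave function, weakly efficient solution set, weak homotopy type, contractibility.

## 1. Introduction

The topology of the solution sets of vector optimization problems is usually studied through three increasingly strong properties: connectedness, arcwise connectedness and contractibility. For continuous quasiconcave objectives on a compact convex set, Warburton [19] proved that the weakly efficient solution set is connected. Luc [13] obtained contractibility of the efficient solution set when all the objectives are strictly quasiconcave. He also studied the retract property for weakly efficient points in the convex setting [12]. For convex polynomial data, arcwise connectedness of the weakly efficient solution set has recently been proved without compactness [8].

Huy [9] considered semistrictly quasiconcave objectives of which at least one is strictly quasiconcave, and proved that both solution sets are then arcwise connected. His result on the efficient solution set was superseded by Benoist's contractibility theorem [2], later extended to noncompact domains in [10]. His result on the weakly efficient solution set [9, Theorem 3.2] is not covered by that theorem, and we know of no improvement of it. Its proof joins every weakly efficient solution to an efficient one by a segment of weakly efficient solutions. Since the efficient solution set is contractible, it is natural to ask whether these segments can be assembled into a contraction and, if they cannot, which homotopy types may occur.

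The purpose of this paper is to show that Huy's theorem is best possible in a strong sense. Every connected locally finite complex of dimension at most $d$ is weakly homotopy equivalent to the weakly efficient solution set of a problem with $2d+4$ smooth concave objectives on a box, exactly one of which is strictly quasiconcave. Without a strictly quasiconcave objective, every nonempty finite complex occurs. Thus, among finite complexes, the only restriction imposed by a strictly quasiconcave objective is connectedness.

Two ingredients of the proof have predecessors. Lemma 3.1 is a smooth concave relative of Komiya's inverse of the maximum theorem [11], and it uses a series construction like that of Azagra and Ferrera [1]. Blocking paths by sine-type oscillation is a familiar device in the topology of compact spaces. See [15] and [18] for compact spaces with prescribed fundamental group or weak homotopy type, and [6] for noncontractible cell-like continua. Here the oscillation has to be arranged with convex fibres, and in such a way that the strictly concave objective creates no unwanted loops.

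Section 2 collects definitions and auxiliary facts. The realization theorems are proved in Section 3. Section 4 treats three objectives in three variables. Section 5 contains positive results, which show that the examples cannot be made real-analytic and that those of Section 4 are the smallest possible.

## 2. Preliminaries

We study the problem

$$
(P)\qquad \text{Maximize } F(x)=(f_1(x),\dots,f_m(x))\quad\text{subject to } x\in X .
$$

Throughout, $X\subset\mathbb R^n$ is nonempty, compact and convex, and the $f_i:X\to\mathbb R$ are continuous. Inequalities between vectors are componentwise. A *box* is a product of nondegenerate compact intervals.

**Definition 2.1.** A point $x\in X$ is *efficient* if no $y\in X$ satisfies $F(y)\ge F(x)$ and $F(y)\ne F(x)$. It is *weakly efficient* if no $y\in X$ satisfies $f_i(y)>f_i(x)$ for all $i$. These points form the sets $E(P)$ and $E^w(P)$, respectively.

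The set $E^w(P)$ is compact. A maximizer of a combination $\sum\lambda_if_i$ with $\lambda\ge0$, $\lambda\neq0$, is weakly efficient. It is efficient if all the $\lambda_i$ are positive, or if it is the only maximizer.

**Definition 2.2.** A function $f$ on $X$ is *quasiconcave* if $f((1-\tau)x+\tau y)\ge\min\{f(x),f(y)\}$ for $x,y\in X$ and $0<\tau<1$. It is *semistrictly quasiconcave* if, in addition, the inequality is strict whenever $f(x)\ne f(y)$. It is *strictly quasiconcave* if the inequality is strict whenever $x\ne y$.

Concave functions are semistrictly quasiconcave, and strictly concave functions are strictly quasiconcave. The hypothesis of [9] is

**(H)** *all the $f_i$ are semistrictly quasiconcave, and at least one is strictly quasiconcave.*

**Lemma 2.1.** (See [9, Theorem 3.2].) *Under* (H), *the set $E^w(P)$ is arcwise connected.*

A continuous map is a *weak homotopy equivalence* if it induces a bijection of path components and isomorphisms of all homotopy groups at all base points. Two spaces have the same *weak homotopy type* if they are linked by a chain of such maps. A space is *weakly contractible* if it has the weak homotopy type of a point.

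Given maps $Y_0\leftarrow A\to Y_1$, we write $\operatorname{Cyl}(Y_0\leftarrow A\to Y_1)$ for their double mapping cylinder. It is obtained by attaching the two ends of $A\times[0,1]$ to $Y_0$ and $Y_1$.

**Lemma 2.2.** *A map between two diagrams of the form $Y_0\leftarrow A\to Y_1$ that consists of three weak homotopy equivalences induces a weak homotopy equivalence of the double mapping cylinders.*

This is [7, Corollary 4K.2], applied to the open sets on which the cylinder coordinate is less than $2/3$ and greater than $1/3$.

**Definition 2.3.** Let $D=[0,1]^k$. A *convex family* over $D$ is a compact set $W\subset D\times\mathbb R^N$ whose fibres $W_u=\{y:(u,y)\in W\}$, $u\in D$, are nonempty and convex. For $S\subset D$ we put $W|S=\{(u,y)\in W:u\in S\}$.

If $B$ and $C$ are convex families, so is their fibre product $B\times_DC$, whose fibres are $B_u\times C_u$.

**Example 2.1.** If $Z\subset D$ is closed and $\varphi:D\setminus Z\to[-1,1]$ is continuous, then

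$$
\Gamma(Z,\varphi)=\{(u,z)\in D\times[-1,1]:\ z=\varphi(u)\text{ whenever }u\notin Z\}
$$

is a convex family. For nonempty $Z$ we put $\psi_Z(u)=\sin(1/\operatorname{dist}(u,Z))$ and $\Gamma(Z)=\Gamma(Z,\psi_Z)$. For $k=1$ and $Z=\{0\}$ this is the topologist's sine curve.

**Lemma 2.3.** *A path in $\Gamma(Z)$ lies entirely over $Z$ or entirely over $D\setminus Z$.*

*Proof.* Let $(u(s),z(s))$ be a path for which this fails. Some component of $\{s:u(s)\notin Z\}$ has an endpoint $s_0$ with $u(s_0)\in Z$. On that component, $\operatorname{dist}(u(s),Z)$ is positive and continuous, and it tends to $0$ as $s\to s_0$. Hence $z$ takes both values $1$ and $-1$ arbitrarily near $s_0$, contrary to its continuity. □

## 3. Weak homotopy type of the weakly efficient solution set

We first show that every convex family is the contact set of a smooth convex function with a paraboloid.

**Lemma 3.1.** *Let $W\subset D\times\mathbb R^N$ be a convex family. There is a $C^\infty$ function $g:\mathbb R^k\times\mathbb R^N\to[0,\infty)$ whose zero set in $D\times\mathbb R^N$ is $W$, and such that*

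$$h(u,y)=|u|^2+g(u,y)$$

*is convex.*

*Proof.* Fix a $C^\infty$ convex function $\rho$ on $\mathbb R$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le\rho'\le1$.

Let $(u_0,y_0)\in(D\times\mathbb R^N)\setminus W$. Choose an affine function $\ell$ with $\ell(y_0)>0$ and $\ell<0$ on $W_{u_0}$. The compact set $\{(u,y)\in W:\ell(y)\ge0\}$ contains no point with $u=u_0$. So, after multiplying $\ell$ by a small positive number, the function

$$G(u,y)=\ell(y)-|u-u_0|^2$$

is nonpositive on $W$ and positive at $(u_0,y_0)$. The second derivative of $\rho\circ G$ in a direction $(\xi,\eta)$ is

$$\rho''(G)\,\big(dG(\xi,\eta)\big)^2-2\rho'(G)|\xi|^2\ \ge\ -2|\xi|^2 .$$

Countably many of the open sets $\{G>0\}$, say $\{G_\nu>0\}$ for $\nu\ge1$, cover $(D\times\mathbb R^N)\setminus W$. Choose $0<\varepsilon_\nu\le2^{-\nu}$ so small that $g=\sum_\nu\varepsilon_\nu\,\rho\circ G_\nu$ converges, with all its derivatives, uniformly on compact sets. Then $g$ has the required zero set. Its second derivative in the direction $(\xi,\eta)$ is at least $-2|\xi|^2$, so $h$ is convex. □

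Fix a simplex with vertices $a_0,\dots,a_k\in\mathbb R^k$ whose interior contains $D$. With $g$ and $h$ as in Lemma 3.1 we associate the smooth concave functions

$$g_i(u,y)=2\langle a_i,u\rangle-h(u,y)\qquad(i=0,\dots,k).\tag{3.1}$$

If $v\in D$ has barycentric coordinates $\lambda_0,\dots,\lambda_k$, then all the $\lambda_i$ are positive and

$$\sum_i\lambda_ig_i(u,y)=|v|^2-|u-v|^2-g(u,y).\tag{3.2}$$

This function attains its maximum exactly on $\{v\}\times W_v$.

Next we bring in a strictly concave objective. Let $B\subset D\times[-1,1]^p$ and $C\subset D\times[-1,1]^q$ be convex families. We allow $p=0$, in which case $B=D$. Put $A=B\times_DC$ and

$$X'=D\times[-1,1]^p\times[-2,2]^q,\qquad X=X'\times[0,1],\qquad X_0=X'\times\{0\}.$$

Points are written $x=(x',t)=(u,w,z,t)$, and $A$ is identified with $A\times\{0\}\subset X_0$. Define

$$\widetilde W=\{(u,w,(1-t)z,t):\ (u,w,z)\in A,\ -1\le t\le1\},\qquad W=\widetilde W\cap X .$$

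The fibre $\widetilde W_u$ is the product of $B_u$ and the cone with base $2C_u\times\{-1\}$ and vertex $(0,1)$. So $\widetilde W$ is a convex family contained in $X'\times[-1,1]$. Let $g$, $h$ and $g_i$ be the functions associated with $\widetilde W$.

We also use the strictly concave quadratic functions

$$f^c(x)=-|x'-c|^2-(t+M)^2,\qquad\text{where}\quad 2M-1>\max_{x'\in X'}|x'-c|^2 .\tag{3.3}$$

When several centres $c$ are used, one number $M$ is chosen for all of them.

**Lemma 3.2.** *In this setting the following statements hold.*

(a) *For every $x\in X$ with $t>0$ there is $y\in X_0$, with the same $u$-coordinate, such that $f^c(y)>f^c(x)$ for all $c$ satisfying* (3.3), *and $g(y)\le g(x)$. The last inequality is strict if $x\notin W$.*

(b) *The problem on $X$ with the $k+3$ objectives $f^0,\ -t,\ g_0,\dots,g_k$ has $E^w(P)=X_0\cup W$.*

(c) *Let $c_1,\dots,c_n$ be the vertices of a simplex containing $X'$. The problem on $X$ with objectives $f^{c_1},\dots,f^{c_n},g_0,\dots,g_k$ has $E(P)=X_0$ and $E^w(P)=X_0\cup W$.*

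(d) *If $Y$ is compact and $A\subset Y\subset X_0$, then $Y\cup W$ is homeomorphic to $\operatorname{Cyl}(Y\leftarrow A\to B)$, where the two maps are the inclusion and the projection.*

*Proof.* (a) Choose $\tilde x\in\widetilde W$ with the same $u$-coordinate as $x$ and with last coordinate $-1$. Put $\theta=t/(1+t)$ and $y=(1-\theta)x+\theta\tilde x$. Then $y\in X_0$. Since $g$ is convex when $u$ is fixed and $g(\tilde x)=0$, we have $g(y)\le(1-\theta)g(x)$. By (3.3),

$$f^c(\tilde x)>-(2M-1)-(M-1)^2=-M^2\ge f^c(x).$$

Concavity now gives $f^c(y)>f^c(x)$.

(b) The points of $X_0$ maximize $-t$, and the points of $W$ are weakly efficient by (3.2). At any other point of $X$, part (a) improves all the objectives strictly.

(c) Let $c=\sum\mu_jc_j\in X'$ be a convex combination of the vertices. Then $\sum\mu_jf^{c_j}$ differs from $-|x'-c|^2-(t+M)^2$ by a constant, so $(c,0)$ is its only maximizer on $X$. Hence $X_0\subset E(P)$. By (a), no other point is efficient. The set $E^w(P)$ is found as in (b).

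(d) Map $Y$ by the inclusion, $A\times[0,1]$ by $(u,w,z,t)\mapsto(u,w,(1-t)z,t)$, and $B$ by $(u,w)\mapsto(u,w,0,1)$. This defines a continuous bijection from the compact double mapping cylinder onto $Y\cup W$. □

Since $X_0$ is contractible, $X_0\cup W$ has the homotopy type of the mapping cone of the projection $A\to B$. To control this cone we need convex families whose weak homotopy type differs, in a prescribed way, from that of the base.

The next lemma provides them. For a triangle boundary and a maximal tree in it, the construction gives a Warsaw circle. We write $L^j$ for the $j$-skeleton of a simplicial complex $L$, and $|L|$ for its polyhedron.

**Lemma 3.3.** *Let $L$ be a locally finite simplicial complex of dimension at most $d$, and let $K$ be a subcomplex containing all the vertices. There are continuous functions*

$$\varphi_j:|L|\setminus|L^{j-1}|\to[-1,1]\qquad(j=1,\dots,d),$$

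*vanishing on $|K|\setminus|L^{j-1}|$, such that the inclusion of $|K|\times\{0\}$ into*

$$R(L,K)=\{(u,z)\in|L|\times[-1,1]^d:\ z_j=\varphi_j(u)\text{ whenever }u\notin|L^{j-1}|\}$$

*is a weak homotopy equivalence.*

*Proof.* Let $\sigma$ be an open $j$-simplex of $L$ that does not belong to $K$, so that $j\ge1$. Let $b_\sigma$ be the barycentre of one of its $(j-1)$-dimensional faces. Choose a continuous function $\alpha_\sigma:\bar\sigma\to[0,1]$ that vanishes only at $b_\sigma$, and let $\pi_\sigma(u)$ be the product of the barycentric coordinates of $u\in\bar\sigma$. Put

$$\varphi_j(u)=\alpha_\sigma(u)\sin\frac1{\pi_\sigma(u)}\qquad(u\in\sigma),$$

and put $\varphi_j=0$ on $|K|\setminus|L^{j-1}|$. This defines a continuous function on $(|K|\cup|L^j|)\setminus|L^{j-1}|$, which is a closed subset of $|L|\setminus|L^{j-1}|$. We extend it by Tietze's theorem.

Let $R_j$ be the part of $R(L,K)$ lying over $|K|\cup|L^j|$. Then $R_d=R(L,K)$, and $R_0$ deformation retracts onto $|K|\times\{0\}$ by scaling $z$. It remains to show that each inclusion $R_{j-1}\subset R_j$ is a weak homotopy equivalence. For this it suffices to prove that every map $\gamma=(u,z):\Omega\to R_j$, where $\Omega$ is a closed Euclidean ball, can be deformed into $R_{j-1}$ by a homotopy that is stationary on $\gamma^{-1}(R_{j-1})$.

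For an open $j$-simplex $\sigma$ not in $K$, let $R_\sigma$ be the part of $R_j$ over $\sigma$. It is open in $R_j$. Put

$$T_\sigma=\{(b_\sigma,\varphi_1(b_\sigma),\dots,\varphi_{j-1}(b_\sigma),0)\}\times[-1,1]^{d-j}\subset R_{j-1}.$$

The functions $\varphi_1,\dots,\varphi_{j-1}$ are continuous at $b_\sigma$, and $\varphi_j(u)\to0$ as $u\to b_\sigma$ within $\sigma$. Hence the projection $(u,z)\mapsto(u,z_{j+1},\dots,z_d)$ is a homeomorphism

$$R_\sigma\cup T_\sigma\ \longrightarrow\ (\sigma\cup\{b_\sigma\})\times[-1,1]^{d-j}.$$

The set $\sigma\cup\{b_\sigma\}$ is convex. Moving $u$ along the segment to $b_\sigma$ therefore defines a strong deformation retraction $H_\sigma$ of $R_\sigma\cup T_\sigma$ onto $T_\sigma$.

We claim that $\gamma^{-1}(R_\sigma\cup T_\sigma)$ is closed in $\Omega$. Put $O=\gamma^{-1}(R_\sigma)$, which is open. As $T_\sigma$ is compact, it is enough to show that $\gamma(\omega)\in T_\sigma$ whenever $\omega_\nu\in O$ and $\omega_\nu\to\omega\notin O$.

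Let $\omega_\nu'$ be the first point outside $O$ on the segment from $\omega_\nu$ to $\omega$. On $[\omega_\nu,\omega_\nu')$ the function $\pi_\sigma\circ u$ is positive and continuous, and it tends to $0$ at $\omega'_\nu$. So this segment contains points $\omega_\nu^+$ and $\omega_\nu^-$ with

$$z_j(\omega_\nu^\pm)=\pm\,\alpha_\sigma(u(\omega_\nu^\pm)).$$

Both sequences $\omega_\nu^\pm$ converge to $\omega$. Passing to the limit, we get

$$z_j(\omega)=\alpha_\sigma(u(\omega))=-\alpha_\sigma(u(\omega)).$$

Thus $z_j(\omega)=0$ and $u(\omega)=b_\sigma$. Since $\gamma(\omega)\in R(L,K)$, it follows that $\gamma(\omega)\in T_\sigma$. This proves the claim.

The compact set $u(\Omega)$ meets only finitely many closed simplices. So $\Omega$ is covered by $\gamma^{-1}(R_{j-1})$ and finitely many sets $\gamma^{-1}(R_\sigma\cup T_\sigma)$, all of them closed. Use the stationary homotopy on the first set, and compose $\gamma$ with $H_\sigma$ on the others. These homotopies agree on the overlaps, because the overlaps lie in $\gamma^{-1}(R_{j-1})$. Together they form the required continuous deformation. □

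We can now prove the main theorem.

**Theorem 3.1.** *Let $d\ge1$, and let $L$ be a connected locally finite simplicial complex of dimension at most $d$. There is a problem $(P)$ on a box in $\mathbb R^{3d+4}$ with the following properties.*

(i) *It has $2d+4$ concave $C^\infty$ objectives. One is a strictly concave quadratic function, and no other is strictly quasiconcave. In particular,* (H) *holds.*

(ii) *There is an embedding $|L|\to E^w(P)$ that is a weak homotopy equivalence.*

*With additional strictly concave quadratic objectives, the same set $E^w(P)$ is obtained from a problem whose efficient solution set is a facet of the box.*

*Proof.* Put $k=2d+1$. The complex $L$ is countable, so $|L|$ embeds as a closed subset of $\mathbb R^k$ [17, Theorem 3.2.9]. We may therefore regard $|L|$ as a relatively closed subset of the interior of $D=[0,1]^k$. Partition $D$ into

$$S_0=\partial D,\qquad S_1=|L|,\qquad S_2=D\setminus(S_0\cup S_1).$$

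Let $T$ be a maximal tree in $L$, and let $\varphi_1,\dots,\varphi_d$ be given by Lemma 3.3 for the pair $(L,T)$. The set $Z_j=S_0\cup|L^{j-1}|$ is closed in $D$. By Tietze's theorem we extend $\varphi_j$ to a continuous function $D\setminus Z_j\to[-1,1]$. Define

$$B=\Gamma(S_0)\times_D\Gamma(S_0\cup S_1),\qquad C=\Gamma(Z_1,\varphi_1)\times_D\dots\times_D\Gamma(Z_d,\varphi_d),$$

and $A=B\times_DC$.

Let $(P)$ be the problem of Lemma 3.2(b), with $p=2$ and $q=d$. It has $k+3=2d+4$ objectives and $k+p+q+1=3d+4$ variables. The function $-t$ is constant on $X_0$, and each $g_i$ is constant on the fibres of $W$, which contain segments. This proves (i). By Lemma 3.2(d),

$$E^w(P)\cong\operatorname{Cyl}(X_0\leftarrow A\to B).$$

By Lemma 2.3, every path in $A$ or in $B$ lies over just one of $S_0$, $S_1$, $S_2$. We examine these three parts separately.

- Over $S_0$ we have $A|S_0=(B|S_0)\times[-1,1]^d$. So the section $(u,w)\mapsto(u,w,0)$ is a homotopy equivalence $B|S_0\to A|S_0$.
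- Over $S_2$, the section $(u,w)\mapsto(u,w,\varphi_1(u),\dots,\varphi_d(u))$ is a homeomorphism $B|S_2\to A|S_2$.
- Over $S_1$ we have $B|S_1\cong|L|\times[-1,1]$, and $u\mapsto(u,\psi_{S_0}(u),0)$ is a homotopy equivalence $|L|\to B|S_1$. Moreover $A|S_1\cong R(L,T)\times[-1,1]$. This space is weakly contractible by Lemma 3.3, since $|T|$ is contractible.

Fix a vertex $v$ of $L$, and form the topological sums

$$A'=(B|S_0)\sqcup\{v\}\sqcup(B|S_2),\qquad B'=(B|S_0)\sqcup|L|\sqcup(B|S_2).$$

Map $A'$ to $A$ by the two sections and by $v\mapsto(v,\psi_{S_0}(v),0,0)$. Map $B'$ to $B$ by the two inclusions and by the above map of $|L|$. Both maps are weak homotopy equivalences, and they are compatible with the inclusion $A'\to B'$ and the projection $A\to B$. By Lemma 2.2, the induced map

$$\operatorname{Cyl}(X_0\leftarrow A'\to B')\longrightarrow E^w(P)$$

is a weak homotopy equivalence.

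The space on the left consists of $X_0$, two cylinders each attached to $X_0$ along one end only, and a copy of $|L|$ joined to $X_0$ by an arc. It deformation retracts onto $|L|$. Consequently the embedding

$$|L|\to E^w(P),\qquad u\mapsto(u,\psi_{S_0}(u),0,0,1),$$

is a weak homotopy equivalence. This proves (ii). The last assertion follows from Lemma 3.2(c). □

**Corollary 3.1.** *Every connected countable CW complex of finite dimension has the weak homotopy type of $E^w(P)$ for some problem satisfying* (H). *Every countable group is the fundamental group of $E^w(P)$ for a problem satisfying* (H) *with eight $C^\infty$ concave objectives on a box in $\mathbb R^{10}$.*

*Proof.* Such a CW complex is homotopy equivalent to a countable simplicial complex of the same dimension [7, Theorem 2C.5]. The mapping telescope of an exhaustion by finite subcomplexes makes it locally finite, at the cost of one more dimension. So Theorem 3.1 applies. For a countable group, start with a presentation complex, take the $2$-skeleton of the resulting locally finite complex, and use $d=2$. □

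For comparison, we record what happens when there is no strictly quasiconcave objective.

**Theorem 3.2.** *Let $K$ be a nonempty finite simplicial complex of dimension at most $d$. There is a problem on a box with $2d+2$ concave $C^\infty$ objectives, none of them strictly quasiconcave, such that $E(P)=E^w(P)$ has the weak homotopy type of $|K|$.*

*Proof.* Put $k=2d+1$ and embed $K$ linearly in $D$. Choose a triangulation $L$ of $D$ that contains a subdivision of $K$ as a subcomplex [16, Chapter 2]. As long as some vertex of $L$ is missing from the subcomplex, add a missing vertex together with one edge joining it to the subcomplex. This is possible because $L$ is connected. We end with a subcomplex $K'$ that contains all the vertices and deformation retracts onto $|K|$.

The set $W=R(L,K')\subset D\times[-1,1]^k$ is a convex family, and by Lemma 3.3 it has the weak homotopy type of $|K|$. Maximize the associated functions (3.1) on $D\times[-1,1]^k$. By (3.2), every point of $W$ is efficient. A point outside $W$ is strictly improved, in all the objectives, by any point of $W$ with the same $u$. Hence $E(P)=E^w(P)=W$. Each objective is constant on the fibre of $W$ over a vertex of $L$, which is a cube. □

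## 4. The weakly efficient solution set in the case $m=n=3$

We do not claim that the numbers of objectives and variables in Theorem 3.1 are optimal. For free fundamental groups, the objective $-t$ can be dropped and three variables suffice.

**Theorem 4.1.** *Let $\kappa$ be a positive integer, $\aleph_0$, or $2^{\aleph_0}$. There is a problem on a box in $\mathbb R^3$ with three concave $C^\infty$ objectives, one of them strictly concave, such that $E^w(P)$ has the weak homotopy type of a wedge of $\kappa$ circles.*

*Proof.* Let $Z\subset D=[0,1]$ be nonempty and compact. Use the setting of Lemma 3.2 with $p=0$, $q=1$ and $A=C=\Gamma(Z)$. Thus $X=[0,1]\times[-2,2]\times[0,1]$, with coordinates $(u,z,t)$. Put

$$f_1=-u^2-(z+3)^2-(t+M)^2,\qquad f_2=-h+\Lambda u,\qquad f_3=-h-\Lambda u .$$

Here $M$ satisfies (3.3) for $c=(0,-3)$. To choose $\Lambda$, note that $\partial_zf_1\le-2$ on $X$, so that

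$$\lambda=\frac{\partial_zh}{\partial_zf_1},\qquad \mu=\partial_uh-\lambda\,\partial_uf_1$$

are continuous functions on $X_0$. We take $\Lambda\ge\max\{2,\max_{X_0}|\mu|\}$.

Let $\zeta(u)=\max C_u$ and

$$Y=\{(u,z,0)\in X_0:\ z\le\zeta(u)\}.$$

The set $Y$ is compact and contains $A$. It is contractible, because it deformation retracts onto the segment $z=-2$. We claim that

$$E^w(P)=Y\cup W.\tag{4.1}$$

A point of $W$ lying over $u_0$ maximizes $2u_0u-h$. Since $\Lambda\ge2$, this function is a convex combination of $f_2$ and $f_3$. So $W\subset E^w(P)$.

Let $x^0=(u_0,z_0,0)\in Y$. The convex function $h(u_0,\cdot,0)$ is minimal at $\zeta(u_0)\ge z_0$. Hence $\partial_zh(x^0)\le0$, and so $\lambda(x^0)\ge0$. The concave function

$$\Phi=\lambda(x^0)f_1-h+\mu(x^0)u$$

is a nonzero nonnegative combination of $f_1,f_2,f_3$. It satisfies $\partial_u\Phi(x^0)=\partial_z\Phi(x^0)=0$, so $x^0$ maximizes $\Phi$ on $X_0$. By Lemma 3.2(a), $x^0$ maximizes $\Phi$ on $X$. Thus $Y\subset E^w(P)$.

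Conversely, a point outside $W$ with $t>0$ is strictly improved in all three objectives by Lemma 3.2(a). A point $(u,z,0)$ with $z>\zeta(u)$ is strictly improved in all three by $(u,\zeta(u),0)$. This proves (4.1).

By Lemma 3.2(d), $E^w(P)\cong\operatorname{Cyl}(Y\leftarrow\Gamma(Z)\to[0,1])$. By Lemma 2.3, the path components of $\Gamma(Z)$ are of two kinds: the sets $J\times[-1,1]$, where $J$ is a component of $Z$, and the graphs of $\psi_Z$ over the components of $[0,1]\setminus Z$. All of them are contractible.

Let $\Delta$ be a discrete space with one point in each path component. Applying Lemma 2.2 twice, we see that $E^w(P)$ has the weak homotopy type of

$$\operatorname{Cyl}(\mathrm{point}\leftarrow\Delta\to\mathrm{point}).$$

This is a graph with two vertices and $\operatorname{card}\Delta$ edges joining them.

For $Z=\{0\}$ we obtain a circle, and suitable finite sets $Z$ give every other finite $\kappa$. The set $\{0,1,\frac12,\frac13,\dots\}$ gives $\kappa=\aleph_0$. The Cantor set gives $\kappa=2^{\aleph_0}$. □

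In particular, uncountable fundamental groups occur, so Corollary 3.1 does not list all the weak homotopy types that are possible under (H).

## 5. Contractibility of the weakly efficient solution set

The topology found above disappears when $E^w(P)$ is slightly thickened.

**Lemma 5.1.** *If all the $f_i$ are quasiconcave, then the inclusion of $E^w(P)$ into any of its neighbourhoods in $X$ is null-homotopic.*

*Proof.* The function

$$s(x)=\max_{y\in X}\min_i\,\big(f_i(y)-f_i(x)\big)$$

is continuous and nonnegative, and its zero set is $E^w(P)$. So it suffices to consider the neighbourhoods $N=\{s<\varepsilon\}$.

The open sets

$$V_y=\{x\in X:\ \min_i(f_i(y)-f_i(x))>s(x)-\varepsilon\}\qquad(y\in X)$$

cover $X$. Take a partition of unity $\{\beta_\nu\}$ subordinate to a finite subcover $\{V_{y_\nu}\}$, and put $r(x)=\sum\beta_\nu(x)y_\nu$. By quasiconcavity,

$$f_i(r(x))>f_i(x)+s(x)-\varepsilon\quad\text{for all } i.$$

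Hence $r(X)\subset N$. If $x\in E^w(P)$, every point $x'$ of the segment $[x,r(x)]$ satisfies $f_i(x')>f_i(x)-\varepsilon$ for all $i$, and so it belongs to $N$. Therefore the inclusion $E^w(P)\to N$ is homotopic to a map that factors through the convex set $X$. □

**Theorem 5.1.** *Let all the $f_i$ be quasiconcave.*

(a) *If $E^w(P)$ is homotopy equivalent to a CW complex, then it is contractible. This is the case if $X$ and the $f_i$ are semialgebraic, or if $X$ is a box and the $f_i$ are real-analytic in a neighbourhood of $X$.*

(b) *If* (H) *holds and $\dim X\le2$, then $E^w(P)$ is weakly contractible.*

*Proof.* (a) A homotopy equivalence from $E^w(P)$ to a CW complex has its image in a finite subcomplex. Finite complexes are absolute neighbourhood retracts, so the map extends to a neighbourhood of $E^w(P)$. By Lemma 5.1 it is null-homotopic. Hence $E^w(P)$ is contractible.

In the two cases mentioned, the data are definable in the o-minimal structure $\mathbb R_{\rm an}$ [5]. Then the compact set $E^w(P)$ is definable too, and hence triangulable [4, Chapter 8].

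(b) We may assume that $X\subset\mathbb R^2$. In view of Lemma 2.1, it remains to show that every map of a sphere of positive dimension into $E^w(P)$ is null-homotopic. Its image $Q$ is a locally connected continuum. Let $\widehat Q$ be the union of $Q$ and the bounded components of $\mathbb R^2\setminus Q$.

Suppose that some $a\in\widehat Q$ does not belong to $E^w(P)$. By Lemma 5.1, the inclusion $Q\to\mathbb R^2\setminus\{a\}$ is null-homotopic. By Borsuk's lemma [14, Lemma 62.2], $a$ then lies in the unbounded component of $\mathbb R^2\setminus Q$, a contradiction. Thus $\widehat Q\subset E^w(P)$.

The continuum $\widehat Q$ is locally connected. Indeed, points of $\widehat Q\setminus Q$ are interior points, and a segment from a point of $\widehat Q$ to a nearby point of $Q$ stays in $\widehat Q$ until it first meets $Q$. A locally connected plane continuum with connected complement is an absolute retract [3, Chapter V]. So $\widehat Q$ is contractible, and the given map is null-homotopic. □

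By part (a), $C^\infty$ cannot be replaced by real-analytic in Theorems 3.1 and 4.1. Nor can weak homotopy equivalence be replaced by homotopy equivalence, unless the complex is contractible.

The last theorem extends [9, Theorem 4.1] from two objectives to any number. Its proof follows the usual argument for the case in which all the objectives are strictly quasiconcave (cf. [13]).

**Theorem 5.2.** *Let $m\ge2$. Suppose that $f_1,\dots,f_{m-1}$ are strictly quasiconcave and $f_m$ is semistrictly quasiconcave. Then $E(P)$ is a retract of $X$ and a strong deformation retract of $E^w(P)$. In particular, $E^w(P)$ is contractible.*

*Proof.* Let $r(x)$ be the unique maximizer of $f_1$ on the compact convex set $U(x)=\{y\in X:F(y)\ge F(x)\}$. By uniqueness, $r(x)\in E(P)$, and $r(x)=x$ if $x\in E(P)$.

To prove that $r$ is continuous, let $x^\nu\to x$ and $r(x^\nu)\to y$, and suppose that $y\ne r(x)$. Since $y\in U(x)$, we have $f_1(x)\le f_1(y)<f_1(r(x))$. A point $a$ of the open segment between $x$ and $r(x)$, close enough to $r(x)$, satisfies

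$$f_1(a)>f_1(y),\qquad f_i(a)>f_i(x)\quad(i<m),\qquad f_m(a)\ge f_m(x).$$

If $a$ does not maximize $f_m$ on $X$, move it slightly towards a maximizer. By semistrict quasiconcavity the last inequality becomes strict, while the others persist. In either case $a\in U(x^\nu)$ for large $\nu$. Then $f_1(r(x^\nu))\ge f_1(a)>f_1(y)$, which is impossible in the limit.

Thus $r$ is a retraction of $X$ onto $E(P)$, and $E(P)$ is contractible. If $x\in E^w(P)$, then $[x,r(x)]\subset U(x)\subset E^w(P)$. These segments give the deformation retraction. □

Under (H), Theorems 5.1(b) and 5.2 show that $E^w(P)$ is weakly contractible whenever $n\le2$ or $m\le2$; for $m=1$ it is a point. Hence the numbers of objectives and of variables in Theorem 4.1 are both minimal.

Finally, Lemma 2.1 and Theorems 3.1, 3.2 and 5.2 give a complete answer for finite complexes.

**Corollary 5.1.** *Consider problems $(P)$ with $m\ge2$ semistrictly quasiconcave objectives, where $m$ and $n$ are otherwise arbitrary. Let $K$ be a nonempty finite simplicial complex. Then $|K|$ has the weak homotopy type of $E^w(P)$*

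(i) *for some problem with no strictly quasiconcave objective, whatever $K$ is;*

(ii) *for some problem with at least one strictly quasiconcave objective if and only if $K$ is connected;*

(iii) *for some problem in which at most one objective fails to be strictly quasiconcave if and only if $K$ is contractible.*

*The same statements hold within the class of $C^\infty$ concave problems on boxes.*
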